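# Short cycles and rank lower bounds for Graphical Weighted Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graphical Weighted Models (GWMs) were proposed in [1] to describe and learn distributions over graph structures. We prove limits on the structures they can generate. Draw a connected graph on $n$ given vertices of arity at most $\Delta$, with probability proportional to the modulus of its value under a complex GWM of rank $d$. We show that its numbers $c_L$ of cycles of length $L$ satisfy
$$\sum_{L\le K}2L\,(\Delta-1)^{-L}\,\mathbb E c_L\le 1200\,dK$$
for all $K$ and $n$. Hence generating grids, or planar graphs with degrees between 3 and a constant, requires rank $\Omega(n)$. When all arities lie between 3 and a constant, the sampled graph has contraction width $\Omega(n/d)$ with high probability. These bounds are optimal up to constant factors. For DAGs of height at most $h$ they hold with $2dh$ in place of $d$, and the factor $h$ is necessary in the cycle bound.

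## 1 Introduction

A *Graphical Weighted Model* puts a tensor on each vertex of a labeled graph and contracts along the edges. Bailly [1] introduced GWMs and their directed version (DGWMs), together with a spectral algorithm whose error bounds are polynomial in the rank $d$ for fixed arity and conditioning. One intended use is density estimation over the graph structure itself. We ask which structures a model of rank $d$ can generate, however its parameters are learned.

We first show that a model whose values sum to one as a probability distribution only generates connected graphs with at most one cycle. The natural remedy is to normalize over graphs with given vertices. Our main result (Proposition 3) bounds the short cycles of every normalized model. In the undirected case, and on average over the lengths, there are at most $O(d)$ times as many as in a large random regular graph. No assumption is made on signs, norms or singular values, and the model need not be *simple* in the sense of [1].

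The closest earlier limitation is due to Bailly, Denis and Rabusseau [2]. They show that series with finite support need not be computable, because the value of a graph constrains the values of its coverings. Draisma et al. [7] characterize the related vertex models by linear identities between rewirings of a graph. Neither work bounds the probability of a class of graphs, and we know of no earlier such bound for GWMs. For a different model, with independent edges given by dot products, Seshadhri et al. [10] show that linearly many low-degree triangles require rank $\Omega(n/\log^2 n)$. In a GWM the edges are dependent, and the weights may cancel.

The proof has two ingredients. The first is an identity between permutation operators, which shows that a model cannot strongly prefer a graph to its rewirings. The second merges short cycles into longer ones, and bounds all lengths at once by an inequality in which the same supremum appears on both sides.

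Section 2 fixes the setting, and Section 3 proves the rewiring inequality. Section 4 treats short cycles and Section 5 contraction width. Section 6 gives the matching examples, and Section 7 concludes. The operator identity is proved in the Appendix.

## 2 Preliminaries

### 2.1 Graphs as wirings

Fix $n$ numbered vertices, each labeled by a symbol with numbered ports. The labels may all be different. There are $2m$ ports in total. A *wiring* is a perfect matching of the ports, that is, a graph with $m$ edges in which loops and parallel edges are allowed. A connected wiring has $\beta=m-n+1$ independent cycles.

A model of rank $d$ assigns to each symbol of arity $k$ a tensor $[d]^k\to\mathbb C$. If $\boldsymbol x_v$ is the tensor of the vertex $v$, the model computes
$$r(g)=\sum_{s:E(g)\to[d]}\ \prod_v \boldsymbol x_v(\text{states }s\text{ of the edges at the ports of }v).$$
This is the value defined in [1] for GWMs, and for DGWMs on DAGs.

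**Definition 1.** *Let $\mathcal G$ be a family of connected wirings on which $r$ is not identically zero. The* normalized model *is the distribution $p(g)=|r(g)|/\sum_{g'\in\mathcal G}|r(g')|$ on $\mathcal G$, extended by zero to the other wirings.*

The modulus lets us include spectral estimates, whose values can be negative. Normalizing over several labelings or sizes gives a mixture of such distributions.

Isomorphisms preserve labels and port numbers, so a connected wiring has at most $n$ automorphisms. Counting each isomorphism class once would therefore multiply the probability of an isomorphism-invariant event by at most $n$.

### 2.2 Switchings

An *arc* is an ordered pair $(u,u')$ of matched ports, so each edge carries two arcs. A list of arcs $e_i=(u_i,u_i')$, $i\le q$, is *removable* if the arcs lie on distinct edges and deleting these edges leaves $g$ connected. For a permutation $\sigma\in\mathfrak S_q$, the *switching* $g^\sigma$ replaces these edges by the edges $\{u_i,u'_{\sigma(i)}\}$. It is again connected. Switchings are a classical tool for random regular graphs (see [13]).

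**Definition 2.** *A family $\mathcal G$ is* $D$-switchable *if the arcs of each $g\in\mathcal G$ can be colored with $D$ colors so that, for every removable list, $g^\sigma\in\mathcal G$ whenever $e_i$ and $e_{\sigma(i)}$ have the same color for all $i$.*

**Example 1.** The following families are switchable.

- All connected wirings, with $D=1$.
- Loopless connected wirings with arities at most $\Delta$, with $D=\Delta+1$. Color the vertices properly, and give $(u,u')$ the color of the vertex of $u$. The vertex coloring stays proper after a color-preserving switching.
- Connected DAGs of *height* at most $h$ (no directed path has more than $h$ edges), with $D=2h$. Choose vertex levels in $\{0,\dots,h\}$ that decrease strictly along edges. Color an arc by whether it follows the direction of its edge, and by the level of the upper end of that edge. After a color-preserving switching, edges still join outgoing to incoming ports, and levels still decrease.

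## 3 Diffuse distributions

**Definition 3.** *Let $\rho\ge1$. A distribution $p$ on connected wirings is* $\rho$-diffuse *if, for every connected $g$ and every removable list of $q$ arcs,*
$$p(g)\le\frac{\rho^q}{q!}\sum_{\sigma\in\mathfrak S_q}p(g^\sigma).$$

### 3.1 Normalized models

For $\sigma\in\mathfrak S_q$, let $P_\sigma$ be the matrix indexed by $[R]^q$ with entries $P_\sigma(a,b)=\prod_i\mathbf 1[a_i=b_{\sigma(i)}]$. It permutes the factors of $(\mathbb C^R)^{\otimes q}$.

**Lemma 1.** *For all integers $q,R\ge1$ there are real numbers $\kappa(\sigma)$ such that*
$$I=\sum_{\sigma\in\mathfrak S_q}\kappa(\sigma)P_\sigma,\qquad|\kappa(\sigma)|\le\frac{(2R)^q}{q!}.$$

The proof is in the Appendix.

**Proposition 1.** *Let $r$ be computed by a model of rank $d$, and let $\mathcal G$ be $D$-switchable. For every $g\in\mathcal G$ and every removable list of $q$ arcs,*
$$|r(g)|\le\frac{(2dD)^q}{q!}\sum_{\sigma:\ g^\sigma\in\mathcal G}|r(g^\sigma)|.$$
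*In particular, the normalized model is $2dD$-diffuse.*

*Proof.* Sum out the states of the edges outside the list. This leaves an array $B(a,b)$, where $a_i$ is the state at $u_i$ and $b_i$ the state at $u_i'$, such that
$$r(g^\sigma)=\sum_{a,b\in[d]^q}B(a,b)\prod_i\mathbf 1[a_i=b_{\sigma(i)}].$$
Let $\chi_i$ be the color of $e_i$. Take $R=dD$ and identify $[R]$ with $[d]\times[D]$. Define a linear form on matrices by
$$\Lambda(P)=\sum_{a,b}B(a,b)\,P\big((a_i,\chi_i)_i,\,(b_i,\chi_i)_i\big).$$
If $\sigma$ preserves the colors, then $\Lambda(P_\sigma)=r(g^\sigma)$ and $g^\sigma\in\mathcal G$. Otherwise $\Lambda(P_\sigma)=0$. Now apply $\Lambda$ to the identity of Lemma 1. □

### 3.2 Unnormalized models

In [1] the mapping $r$ is itself a probability distribution. The next result shows how restrictive this is. Its first step is the trace argument used in [2] for circular strings.

**Proposition 2.** *Let $\mathcal H$ be the set of isomorphism classes of all connected graphs, all loopless connected graphs, or all connected DAGs over the alphabet. Write $|H|$ for the number of vertices of $H$. If $\sum_{H\in\mathcal H}|r(H)|z^{|H|}<\infty$ for some $z>0$, then $r$ vanishes on every graph of $\mathcal H$ with at least two independent cycles.*

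*Proof.* Suppose that $g\in\mathcal H$ has $n$ vertices, $\beta\ge2$ and $r(g)\ne0$. Cut an edge lying on a cycle. This gives a matrix $M$ with $\operatorname{tr}M=r(g)$.

Join $k$ copies of the cut graph in a ring. The resulting graph $g_k$ is connected, has $\beta_k=k(\beta-1)+1$ independent cycles, and has value $\operatorname{tr}M^k$. Since $M$ has a nonzero eigenvalue, the series $\sum_k\operatorname{tr}(M^k)x^k$ has a pole. So $|r(g_k)|\ge c^k$ for some $c>0$ and infinitely many $k$.

If $g$ is loopless, or is a DAG of height at most $h$, then so is $g_k$. Thus $g_k$ belongs to the corresponding family of Example 1, with $D$ independent of $k$. Apply Proposition 1 to the $\beta_k$ edges outside a spanning tree of $g_k$.

All the switchings contain this tree. Hence an isomorphism from $g_k^\sigma$ to a given graph is determined by the image of one vertex, and this image also determines $\sigma$. Each isomorphism class therefore occurs at most $kn$ times, and
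$$\sum_{|H|=kn}|r(H)|\ \ge\ \frac{c^k\,\beta_k!}{kn\,(2dD)^{\beta_k}}$$
for infinitely many $k$. The right side grows faster than any exponential in $k$, a contradiction. □

**Example 2.** One cycle is possible. Take one symbol with two incoming ports and one with two outgoing ports. Every connected DAG is then a single undirected cycle, and there are between $4^k/2k$ and $4^k$ of them with $2k$ vertices. The rank-one model giving both symbols a suitable weight in $(0,1/2)$ is a probability distribution.

## 4 Short cycles

### 4.1 Notations

We count cycles through the returns of a random walk.

**Definition 4.** *A* routing rule *gives a number $Q(u',u)\ge0$ to each ordered pair of ports of a common vertex, with $\sum_uQ(u',u)\le1$. It does not depend on the wiring.*

A walk that arrives through the port $u'$ leaves through $u$ with probability $Q(u',u)$, and stops with the remaining probability.

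**Definition 5.** *A* circuit *of length $L$ is a sequence of arcs $(u_i,u_i')$, $0\le i<L$, such that $u_i'$ and $u_{i+1}$ belong to the same vertex (indices modulo $L$), and the edge of the first arc is used only once. The first arc is its* root*, and its* weight *is $\prod_iQ(u_i',u_{i+1})$. We write $W_K(g)$ for the total weight of the circuits of length at most $K$.*

Distinct circuits with the same root describe disjoint events for the walk started along that root. Their weights sum to at most 1, so $W_K\le2m$.

**Definition 6.** *A tuple of circuits $(\gamma_1,\dots,\gamma_q)$ is* free *if, for $i\ne j$, $\gamma_i$ does not use the root edge of $\gamma_j$. Its weight is the product of the weights of its members. We write $F_{q,K}(g)$ for the total weight of the free $q$-tuples of circuits of length at most $K$.*

The roots of a free tuple form a removable list. Indeed, the ends of each root are joined by the rest of its circuit, which avoids all the root edges.

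### 4.2 Main bound

**Lemma 2.** *For every wiring, $F_{q,K}\ge(W_K/2-6Kq)_+^q$.*

*Proof.* Among circuits of length at most $K$, write $\gamma\to\gamma'$ if $\gamma$ uses the root edge of $\gamma'$. For a fixed $\gamma$, such circuits $\gamma'$ have at most $2K$ possible roots, hence total weight at most $2K$. The pairs $\gamma\to\gamma'$ thus have total product weight at most $2KW_K$.

Call $\gamma'$ *good* if the circuits $\gamma$ with $\gamma\to\gamma'$ have total weight at most $4K$. By Markov's inequality, the good circuits have total weight at least $W_K/2$. Choose good circuits one after another, keeping the tuple free. Each choice excludes weight at most $6K$ from the later ones. □

**Lemma 3.** *Let $p$ be $\rho$-diffuse. For $\sigma\in\mathfrak S_q$, let $a_1,\dots,a_\ell$ be the lengths of its cycles. Then*
$$\mathbb E F_{q,K}\le\frac{\rho^q}{q!}\sum_{\sigma\in\mathfrak S_q}K^{q-\ell}\ \mathbb E\prod_{b=1}^\ell W_{a_bK}.$$

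*Proof.* Write $\omega(\gamma)$ for the weight of a free tuple $\gamma$ in $g$. Definition 3, applied to the roots of $\gamma$, gives
$$\mathbb EF_{q,K}\le\frac{\rho^q}{q!}\sum_\sigma\sum_{(g,\gamma)}\omega(\gamma)\,p(g^\sigma).$$
Fix $\sigma$. Let $(u_j,u_j')$ be the root of $\gamma_j$, and let $\gamma_j^-$ be $\gamma_j$ without its root. Let $e_j^*=(u_j,u'_{\sigma(j)})$ be the new arcs of $g^\sigma$. For each cycle of $\sigma$, with least element $i$ and length $a$, form the sequence
$$e_i^*\ \gamma^-_{\sigma(i)}\ e^*_{\sigma(i)}\ \gamma^-_{\sigma^2(i)}\cdots e^*_{\sigma^{a-1}(i)}\ \gamma_i^-.$$
The paths $\gamma_j^-$ use only unchanged edges. This sequence is therefore a circuit of $g^\sigma$, of length at most $aK$. The $\ell$ circuits so obtained make exactly the same port-to-port transitions as $\gamma_1,\dots,\gamma_q$, so their weights multiply to $\omega(\gamma)$.

Suppose that we know $g^\sigma$, these $\ell$ circuits, and the length of $\gamma_j$ for each of the $q-\ell$ indices $j$ that are not least in their cycle. The lengths locate every $e_j^*$ in the circuits. This identifies all the ports $u_j,u_j'$, and hence $g$ and $\gamma$. There are at most $K^{q-\ell}$ choices for the lengths. So the inner sum is at most $K^{q-\ell}\,\mathbb E\prod_bW_{a_bK}$. □

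**Proposition 3.** *Let $p$ be $\rho$-diffuse. For every routing rule, every integer $K\ge1$ and every $t\ge600\rho$,*
$$\mathbb EW_K\le600\,\rho K,\qquad\Pr(W_K\ge tK)\le\Big(\frac{600\rho}{t}\Big)^{t/25}.$$
*In particular, this holds with $\rho=2dD$ for every model of rank $d$ normalized on a $D$-switchable family.*

*Proof.* Fix an integer $q\ge22\rho$, write $\|\cdot\|_q$ for the norm of $L^q(p)$, and put
$$y=\max\Big(q,\ \sup_{K\ge1}\frac{\|W_K\|_q}{K}\Big).$$
This number is finite because $W_K\le2m$. Since $\ell\le q$, Hölder's inequality gives
$$\mathbb E\prod_bW_{a_bK}\le(Ky)^\ell\prod_ba_b.$$

For each composition $(a_1,\dots,a_\ell)$ of $q$, there are $q!/\prod_ba_b$ permutations with an ordering of their cycles having these lengths. So the sum of $\prod_ba_b$ over the permutations with $\ell$ cycles equals $\frac{q!}{\ell!}\binom{q-1}{\ell-1}$. Also $y^\ell/\ell!\le y^q/q!$, because $y\ge q$. Lemma 3 now gives, for every $K$,
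$$\mathbb EF_{q,K}\le(\rho K)^q\sum_{\ell=1}^q\binom{q-1}{\ell-1}\frac{y^\ell}{\ell!}\le\Big(\frac{2\mathrm e\,\rho Ky}{q}\Big)^q.\tag{1}$$
By Lemma 2 and the triangle inequality,
$$\frac{\|W_K\|_q}{K}\le12q+\frac{4\mathrm e\rho}{q}\,y\le12q+\frac y2.$$
Taking the supremum over $K$ gives $y\le12q+y/2$, so $y\le24q$. The choice $q=\lceil22\rho\rceil\le23\rho$ proves the bound on the expectation.

For the tail, take $q=\lfloor t/24\rfloor\ge t/25\ge22\rho$. By (1) and $y\le24q$, we have $\mathbb EF_{q,K}\le(131\rho K)^q$. If $W_K\ge tK$, Lemma 2 gives $F_{q,K}\ge(tK/4)^q$. By Markov's inequality, the probability is at most $(524\rho/t)^q\le(600\rho/t)^{t/25}$. □

### 4.3 Rank lower bound

**Proposition 4.** *Suppose that all arities are at most $\Delta$, where $\Delta\ge2$. Let $p$ be a model of rank $d$ normalized on a $D$-switchable family. Let $c_L$ count the cycles of length $L$, ignoring directions. Then, for every $K\ge1$,*
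$$\sum_{L\le K}\frac{2L}{(\Delta-1)^L}\,\mathbb Ec_L\le1200\,dDK.\tag{2}$$
*Moreover, let $\mathcal C$ be the set of wirings with at least $\varepsilon n$ cycles of length at most $K$, and put $\alpha=2\varepsilon/(K(\Delta-1)^K)$. If $dD\le\alpha n/1200$, then*
$$p(\mathcal C)\le\Big(\frac{1200\,dD}{\alpha n}\Big)^{\alpha n/25}.$$

*Proof.* Put $Q(u',u)=1/(\Delta-1)$ for distinct ports of a vertex, and $Q(u,u)=0$. Each cycle of length $L$ gives $2L$ circuits of weight $(\Delta-1)^{-L}$. In particular, $W_K\ge\alpha nK$ on $\mathcal C$. Apply Proposition 3. □

For comparison, in a uniform wiring of $n$ vertices of arity $\Delta\ge3$, the count $c_L$ converges in law to a Poisson variable of mean $(\Delta-1)^L/2L$. Such a wiring is connected with probability tending to 1 (see [4], [13]).

If $dD\le\alpha n/2400$, then $p$ is at total variation distance at least $1-2^{-\alpha n/25}$ from every distribution supported on $\mathcal C$. No amount of data lets a learner that outputs such a model approximate such a target.

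**Example 3.** A square grid on $n\ge4$ vertices has at least $n/4$ cycles of length 4.

A connected planar graph of minimum degree at least 3 has more than $m/3$ faces, by Euler's formula. At most $m/6$ of them have length 12 or more. Each face boundary contains a cycle, and each cycle lies on at most two faces. There are therefore at least $m/12\ge n/8$ cycles of length at most 11.

So, for bounded $\Delta$ and $D$, giving constant probability to either class requires rank $\Omega(n)$. Conversely, when the labels are distinct, one state per edge puts all the mass on any prescribed wiring, with rank $m\le\Delta n/2$.

## 5 Contraction width

The value $r(g)$ is usually computed by contracting tensors two at a time. An order of contraction is a rooted binary tree whose leaves are the vertices. Its width is the maximum, over its nodes, of the number of edges leaving the set of vertices below that node. The *contraction width* $\operatorname{cw}(g)$ is the least possible width. It is the carving width of [11]. Every order of contraction meets a tensor with at least $d^{\operatorname{cw}(g)}$ entries.

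**Proposition 5.** *There is an absolute constant $C$ with the following property. If all arities lie between $3$ and $\Delta$, and $p$ is $\rho$-diffuse, then for every integer $w\ge1$,*
$$\Pr(\operatorname{cw}\le w)\le(C\Delta\rho w/n)^{\beta}.$$
*In particular, a model of rank $d$ normalized on a $D$-switchable family has $\operatorname{cw}>n/(4C\Delta dD)$ with probability at least $1-2^{-n/2}$, for $n\ge2$.*

*Proof.* Since $2m\ge3n$, we have $m<3\beta$ and $n<2\beta$. Call a wiring *narrow* if $\operatorname{cw}\le w$. We encode narrow wirings by recursive separation, in the spirit of [3].

*Levels.* In a narrow wiring, every vertex set $U$ with $|U|\ge2$ splits into two parts of size at least $|U|/3$, with at most $w$ edges between them. To find the split, descend the contraction tree toward the child containing more of $U$, until at most $2|U|/3$ of its vertices remain.

Split recursively down to single vertices. For $i\ge0$, let $\mathcal P_i$ be the partition formed by the maximal sets of size at most $2^iw$ in this hierarchy. If $\mathcal P_i$ has more than one part, each part has size greater than $2^iw/3$. It follows that:

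- each part of $\mathcal P_{i+1}$ contains at most six parts of $\mathcal P_i$;
- at most $w(|\mathcal P_i|-1)\le3n/2^i$ edges join different parts of $\mathcal P_i$.

The *level* of an edge is the least $i$ for which its ends lie in one part of $\mathcal P_i$. The levels sum to at most $6n$.

*Counting.* A *frame* is a spanning tree, given by its pairs of ports, together with a division of the other ports into $\beta$ tails and $\beta$ heads. A wiring *extends* the frame if it contains the tree and matches tails to heads. A narrow extension of a fixed frame is determined by the following data.

1. The levels of the tree edges and of the edges at the tails. These are $m$ nonnegative integers with sum at most $6n$, so there are at most $2^{m+6n}$ choices.
2. The partitions, from coarse to fine. Let $t_i$ be the number of tree edges of level greater than $i$. If $t_i=0$, then $\mathcal P_i$ has one part. Otherwise, deleting these edges leaves at most $2t_i$ subtrees, each inside a part of $\mathcal P_i$. Given $\mathcal P_{i+1}$, one of six symbols per subtree determines $\mathcal P_i$. Since $\sum_it_i\le6n$, there are at most $6^{12n}$ choices.
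3. The partner of each tail. At level $i$ there are at most $\Delta2^iw$ candidates, so there are at most $2^{6n}(\Delta w)^\beta$ choices in all.

Thus a frame has at most $2^m12^{12n}(\Delta w)^\beta$ narrow extensions.

*Summation.* For each narrow connected $g$, choose a frame that it extends. By Definition 3, $p(g)$ is at most $\rho^\beta/\beta!$ times the total probability of the extensions of this frame. Any wiring extends at most $3^m$ frames. Summing over $g$ gives
$$\Pr(\operatorname{cw}\le w)\le\frac{\rho^\beta}{\beta!}\,6^m\,12^{12n}(\Delta w)^\beta.$$
Since $\beta!\ge(n/2\mathrm e)^\beta$, one can take $C=2\mathrm e\cdot6^3\cdot12^{24}$. □

## 6 Optimality

### 6.1 Matching examples

In both examples each port has a prescribed state, and each tensor is the indicator of the states prescribed at its ports. The normalized model is then uniform on the wirings of $\mathcal G$ that match equal states.

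**Example 4.** Let $\mathcal G$ be all connected wirings, and let $d\ge2$. Take $d-1$ blocks of $s$ vertices of arity 4. All ports of block $j$ have state $j$, except ports 1 and 2 of one special vertex, which have state 0. The edges of state 0 form a ring through the special vertices, and each block is a uniform connected wiring of its remaining ports.

- *Proposition 3.* Take $s=\lceil K/2\rceil$ and the routing rule $1\leftrightarrow2$, $3\leftrightarrow4$. The $2s-1$ edges of a block decompose into closed trails of length at most $K$. Hence $W_K\ge2(d-1)(2s-1)\ge(d-1)K$ with probability one.
- *Inequality (2).* Let $s\to\infty$ with $d$ and $K$ fixed. A block is a uniform connected wiring of $s-1$ vertices of arity 4, with one random edge subdivided. By the Poisson limit recalled in Section 4.3 and Fatou's lemma, the left side of (2) has lower limit at least $(d-1)K$.
- *Proposition 5.* Contract each block, then contract along the ring. This gives $\operatorname{cw}\le4s=4n/(d-1)$.

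**Example 5.** Let $d\ge3$ be odd and $h=2k+1$. Let $\mathcal G$ be the connected DAGs of height at most $h$ on the following vertices:

- one source and one sink, each with a single port of state 0;
- $k$ vertices $f$, with one incoming port of state 0 and outgoing ports of states $1,\dots,d-1$;
- $k$ vertices $j$, with the same ports in the opposite directions.

Reading a DAG of nonzero value in topological order shows that it is a chain: source, $f,j,\dots,f,j$, sink. At each $f$ and $j$, route the port of state $2a-1$ to that of state $2a$, and conversely. Then $W_2=2k(d-1)=(h-1)(d-1)$.

So the product $dh$ in Proposition 3 is optimal for DAGs, up to a constant. Already at rank 3 these graphs have $(h-1)/2$ cycles of length 2. Inequality (2) therefore has no version for DAGs that is independent of the height.

### 6.2 Hankel ranks

Lower bounds for weighted models are usually read from Hankel matrices, known for graphs as edge-connection matrices [12]. We compare Lemma 1 with what the corresponding blocks of these matrices give.

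Let $f$ be any nonzero complex function on connected wirings. The rows of the block $X_q$ are the connected partial wirings of the $n$ vertices with $2q$ numbered free ports. Its columns are the perfect matchings of these $2q$ numbers. An entry is the value of $f$ on the completed wiring. A model of rank $d$ satisfies $\operatorname{rank}X_q\le d^{2q}$.

**Proposition 6.** *Let $d\ge1$. If $\operatorname{rank}X_q\le d^{2q}$ for all $q$, then the distribution proportional to $|f|$ on all connected wirings is $d^2$-diffuse.*

*Proof.* This is a form of Meshulam's uncertainty inequality [9]. Fix $g$ and a removable list of $q$ arcs. The functions $\sigma\mapsto f(g^{\tau\sigma})$, for $\tau\in\mathfrak S_q$, are restrictions of rows of $X_q$. They span a space $V$ of dimension at most $d^{2q}$, which is invariant under left translations.

The orthogonal projection onto $V$ therefore has constant diagonal $\dim V/q!$. As it is positive semidefinite, all its entries have modulus at most this number. Apply it to $\sigma\mapsto f(g^\sigma)$ and evaluate at the identity. □

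Propositions 3 and 5 thus hold with $\rho=d^2$ for every such function, whether or not a GWM computes it. For grids this gives only $d=\Omega(\sqrt n)$, and the ranks of these blocks cannot give more. Indeed, $X_q$ has $(2q-1)!!\le m^q$ columns for $q\le m$, so every $f$ satisfies the hypothesis with $d=\sqrt m$. The linear bound comes from Lemma 1.

## 7 Conclusion

On undirected graphs of bounded arity, a normalized GWM of rank $d$ produces, up to a constant, no more short cycles than $d$ random regular graphs joined in a ring, in the averaged sense of (2). Negative or complex parameters do not change this. Targets with linearly many short cycles require rank linear in their size, whichever learning algorithm is used.

These results concern the generation of the structure, and do not limit the modeling of labels on a given graph. They also leave open normalization over a family that is not switchable with small $D$, and thresholding of the output. For dot-product models, thresholding an unconstrained low-rank matrix is known to avoid the bound of [10] (see [5]).

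Definition 3 is similar in spirit to the spread condition of [8]. It may be useful for other generative models of graphs, since Propositions 3 and 5 use no other property of the distribution.

## 8 Appendix: permutation operators

### 8.1 Proof of Lemma 1

We first prove an identity between polynomials in $x_1,\dots,x_R$. We use the classical Möbius inversion between power sums and monomial symmetric functions (see [6]).

For a set partition $\pi$ of $[q]$, put
$$A_\pi=\prod_{B\in\pi}\sum_{j=1}^Rx_j^{|B|},\qquad M_\pi=\sum_{\varphi}\prod_{i=1}^qx_{\varphi(i)},$$
where $\varphi$ ranges over the maps $[q]\to[R]$ whose nonempty fibers are the blocks of $\pi$. Write $\tau\ge\pi$ if $\tau$ is coarser than or equal to $\pi$. Then $A_\pi=\sum_{\tau\ge\pi}M_\tau$, and inversion in the partition lattice gives
$$M_\pi=\sum_{\tau\ge\pi}A_\tau\prod_{B\in\tau}(-1)^{j_B-1}(j_B-1)!,$$
where $j_B$ is the number of blocks of $\pi$ inside $B$.

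If $\pi$ has more than $R$ blocks, then $M_\pi=0$. Hence
$$(x_1+\dots+x_R)^q=\sum_{|\pi|\le R}M_\pi=\sum_\tau c(\tau)A_\tau.\tag{3}$$
Here, if $\tau$ has blocks of sizes $a_1,\dots,a_\ell$,
$$c(\tau)=\sum_{\substack{j_1,\dots,j_\ell\ge1\\ j_1+\dots+j_\ell\le R}}\ \prod_{b=1}^\ell(-1)^{j_b-1}(j_b-1)!\,S(a_b,j_b),$$
and $S(a,j)$ is the number of partitions of an $a$-element set into $j$ blocks.

Exactly $\prod_b(a_b-1)!$ permutations have the blocks of $\tau$ as their cycles. For each of them, define
$$\kappa(\sigma)=\frac{c(\tau)}{\prod_b(a_b-1)!}.$$
This number depends only on the cycle type of $\sigma$.

*The bound.* Since $j!\,S(a,j)$ counts surjections, $(j-1)!\,S(a,j)\le j^{a-1}$. By the multinomial theorem,
$$\prod_b\frac{j_b^{\,a_b-1}}{(a_b-1)!}\le\frac{(j_1+\dots+j_\ell)^{q-\ell}}{(q-\ell)!}\le\frac{R^{q-\ell}}{(q-\ell)!}.$$
The sum defining $c(\tau)$ has $\binom R\ell\le R^\ell/\ell!$ terms. Therefore
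$$|\kappa(\sigma)|\le\frac{R^q}{\ell!\,(q-\ell)!}\le\frac{(2R)^q}{q!}.$$

*The identity.* Put $N=I-\sum_\sigma\kappa(\sigma)P_\sigma$. For every complex $R\times R$ matrix $Y$,
$$\operatorname{tr}(P_\sigma Y^{\otimes q})=\prod_b\operatorname{tr}Y^{a_b}.$$
Evaluating (3) at the eigenvalues of $Y$ gives $\operatorname{tr}(NY^{\otimes q})=0$.

By polarization, the matrices $Y^{\otimes q}$ span the symmetric tensors in $\operatorname{End}(\mathbb C^R)^{\otimes q}$. These are exactly the matrices that commute with every $P_\sigma$. Since $\kappa$ is constant on conjugacy classes, $N$ is such a matrix, and so is its adjoint $N^*$. Hence $\operatorname{tr}(NN^*)=0$, and $N=0$. □
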